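\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\title{The price of finite memory in nonlinear stochastic advertising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
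\maketitle

\begin{abstract}
We estimate how much is lost when a Volterra process, such as the goodwill in an advertising model with carryover, is controlled by a feedback that sees only an $n$-dimensional linear filter and three further scalars. The noise is additive, the controlled drift is bounded and Lipschitz, and the Hamiltonian has a Lipschitz gradient in the adjoint variable. The rewards are locally Lipschitz, with linearly growing constant, and need not be concave in the state. For every square-integrable kernel we construct one filter that serves all such problems with regret $O(s_{n+1}^2)$, where $s_j$ are the Hankel singular values of the kernel. If the kernel vanishes after the first third of the horizon, every linear filter of dimension $n$ has regret at least of order $s_{2n+4}^2$ on some problem with a second, memoryless stock. The lower bound rests on an extension of Bonsall's reproducing kernel thesis from the norm of a Hankel operator to all its singular values. The worst-case regret of the best filter is $o(1/n)$ for every square-integrable kernel, and $O(n^{-2h-1})$, with sharp exponent, for $h$-H\"older kernels, $0<h<1$. For the fractional and gamma kernels $t^{\alpha-1}e^{-\lambda t}$ with non-integer $\alpha>1/2$, it equals $\exp(-(2\pi+o(1))\sqrt{2\alpha n})$.
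\end{abstract}

\textbf{Keywords:} \textit{stochastic Volterra control, optimal advertising, Markovian lift, Hankel operator, reproducing kernel thesis}

\textbf{MSC 2020:} 60H20, 93E20, 47B35, 90B60

\section{Introduction}

In the model of Nerlove and Arrow \cite{NA}, the current goodwill of a product tells the firm all it needs to know about its past campaigns. This is no longer so when advertising acts with a distributed lag. The stochastic models with delay \cite{GMS} or with a Volterra kernel \cite{GY} become Markovian only after a lift to an infinite-dimensional space, while a firm can keep track of only finitely many numbers. It is therefore natural to ask which $n$ numbers it should keep, and what it loses by forgetting the rest.

Giordano and Yurchenko-Tytarenko \cite{GY} considered a Volterra Ornstein--Uhlenbeck goodwill with an $h$-H\"older kernel, a quadratic cost and a linear terminal reward. They replaced the kernel by its Bernstein polynomial of degree $n$ and showed that the resulting control loses $O(n^{-h/2})$. In their problem the optimal control is deterministic. With saturation or an S-shaped sales response, it generally depends on the whole history, and the question of memory becomes essential.

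In this article we treat such nonlinear problems for an arbitrary kernel $K\in L^2(0,T)$. The dynamics are
\begin{equation}\label{model}
X_t=x_0+\int_0^tK(t-s)\big(dB^1_s-\beta X_s\,ds\big),\qquad
dY_t=-aY_t\,dt+\sqrt{2a}\,dB^2_t,\quad Y_0=0,
\end{equation}
with $\beta\ge0$ and $a>0$. The input $dB_t=b(t,X_t,Y_t,u_t)\,dt+dW_t$ is the sum of the effect of the control $u$ and a Brownian noise. Here $X$ is the goodwill, and $Y$ is an optional second stock of the memoryless Nerlove--Arrow type, for instance the awareness created by promotions. We maximize
\begin{equation}\label{reward}
J(u)=\E^u\Big[\int_0^Tf(t,X_t,Y_t,u_t)\,dt+g(X_T,Y_T)\Big].
\end{equation}
The class of problems is specified in Definition \ref{class}. It has bounded drifts and Hamiltonians with a Lipschitz gradient in the adjoint variable, and it allows constraints and nonconcave rewards.

A \emph{lift of dimension $n$} is a filter $dS_t=AS_t\,dt+\nu\,dB^1_t$ in $\R^n$. A feedback may use $t$, $S_t$, $X_t$, $Y_t$ and a scalar forecast $M_t$ of $X_T$. Let $\rho_n(K)$ be the smallest regret that one such lift can guarantee over the whole class, and let $s_1(K)\ge s_2(K)\ge\dots$ be the singular values of the Hankel operator
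\[
(\Gamma_K\chi)(t)=\int_0^\infty K(t+s)\chi(s)\,ds,\qquad \chi\in L^2(\R_+).
\]
Our main result is
\begin{equation}\label{main}
c\,s_{2n+4}(K)^2\le\rho_n(K)\le C\,s_{n+1}(K)^2 .
\end{equation}
The upper bound holds for every integrable extension of $K$ to $\R_+$. The lower bound holds in this form when $K$ vanishes after $T/3$, and with an explicit tail term otherwise.

A single singular value appears in \eqref{main}, and not a sum over the neglected ones. For this reason, controlling the process can be much easier than approximating its kernel. The $L^2$ error of the best approximation of $K$ by kernels $\langle\nu',e^{tA}\nu\rangle$ of dimension $n$ may decay arbitrarily slowly, and yet $\rho_n(K)=o(1/n)$. For $h$-H\"older kernels this error may be as large as $n^{-h}$, while the regret is $O(n^{-2h-1})$. For the fractional and gamma kernels of \cite{GY} we obtain the exact constant in the root-exponential rate.

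Linear-quadratic Volterra problems are solved in \cite{AMP,HW}. For kernels that are Laplace transforms, \cite{AMP} also approximates the value by finite-dimensional problems, with an error governed by the $L^2$ distance between the kernels. Nonlinear problems have been treated by infinite-dimensional lifts \cite{DG,BdF}, by signatures \cite{AAS} and directly by backward equations \cite{Fo}. We use the weak formulation of \cite{Fo}. Root-exponential approximations of uncontrolled fractional equations are given in \cite{BB1}, and \cite{BB2} shows that weak errors in the rough Heston model are controlled by the $L^1$ kernel error. Hankel singular values are classical in model reduction, where the error bounds are typically of trace-norm type \cite{Gl,BHRR}. They are also used in \cite{So} for lower bounds in fractional prediction. We are not aware of an earlier two-sided estimate like \eqref{main} for nonlinear control.

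For the upper bound we keep the kernel and project the adjoint process instead. The proof combines the Adamjan--Arov--Krein theorem \cite{AAK} with three known ideas: dimension reduction by the Gaussian Poincar\'e inequality \cite{ZCPM}, Malliavin differentiation of Picard iterates \cite{EPQ}, and projected Picard iteration \cite{BD}. For the lower bound we observe that seasonal prices force the firm to evaluate $\Gamma_K$ on all damped oscillations. Bonsall \cite{Bo} proved that these test functions determine $\|\Gamma_K\|$ up to a constant. We prove a version for all singular values, using Uchiyama's lemma as in Treil's proof \cite{Tr} of Bonsall's theorem.

Multiplicative noise and nonlinear filters are outside the scope of our results. The lower bound in \eqref{main} uses the stock $Y$ and concerns lifts chosen before the rewards. For the H\"older class we remove both of these restrictions in Proposition \ref{tailored}.

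Section \ref{sec:upper} constructs the lift and the feedback and proves the upper bound. Section \ref{sec:lower} contains the theorem on Hankel operators and the lower bound. In Section \ref{sec:ex} we work out the rates for specific classes of kernels.

\section{Solution via a finite-dimensional lift}\label{sec:upper}

\subsection{Preliminaries}

Fix $T>0$, $\beta\ge0$, $x_0\in\R$ and $L\ge1$. A \emph{kernel} is a real function $K$ on $\R_+$ such that $K\in L^2(0,T)$ and $K_\theta(t):=e^{-\theta t}K(t)$ belongs to $L^1(\R_+)$ for some $\theta\ge0$. Only its restriction to $[0,T]$ enters the control problem. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $T,\beta,x_0,L$ and an upper bound for $\|K\|_{L^2(0,T)}$.

Let $B$ be a two-dimensional Brownian motion under $\PP$, with augmented filtration $(\cF_t)$, and let $\xi=(X,Y)$ solve \eqref{model}. In terms of the resolvent $R\in L^2(0,T)$, defined by $R=K-\beta K*R$,
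\[
X_t=\E X_t+\int_0^tR(t-s)\,dB^1_s .
\]
Thus $\xi$ is Gaussian, and its moments are bounded uniformly in $t$ and $a$.

\begin{definition}\label{class}
The class $\cP_L$ consists of the problems $(a,U,b,f,g)$ where $a>0$, $U$ is a compact metric space, and $b$ (with values in $\R^2$), $f$, $g$ are Borel and continuous in $u$, such that
\begin{itemize}
\item[1)] $|b|$, $|f(t,0,u)|$ and $|g(0)|$ are at most $L$, and $b$ is $L$-Lipschitz in $\xi$;
\item[2)] $|f(t,\xi,u)-f(t,\xi',u)|$ and $|g(\xi)-g(\xi')|$ are at most $L(1+|\xi|+|\xi'|)|\xi-\xi'|$;
\item[3)] the Hamiltonian $\cH(t,\xi,z):=\max_{u\in U}\{f(t,\xi,u)+b(t,\xi,u)\cdot z\}$ is differentiable in $z\in\R^2$, and $\nabla_z\cH$ is $L$-Lipschitz in $z$.
\end{itemize}
\end{definition}

Condition 3) holds, for a suitable $L$, when $U\subset\R^d$ is convex, $b$ is affine in $u$ and $f$ is uniformly strongly concave in $u$.

A control is a progressive $U$-valued process. It acts through the measure $\PP^u=\mathcal E^u\PP$, where $\mathcal E^u$ is the terminal value of the stochastic exponential of $\int b(t,\xi_t,u_t)\cdot dB_t$. Then $W=B-\int b\,dt$ is a $\PP^u$-Brownian motion, and all positive and negative moments of $\mathcal E^u$ are bounded uniformly in $u$. We define $J$ by \eqref{reward} and put $J^*=\sup_uJ(u)$.

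For a random variable $F\in L^4$ with values in a separable Hilbert space, define $\cM F$ by $F=\E F+\int_0^T\cM_tF\,dB_t$. For processes we use the equivalent norms
\[
\|Z\|_\gamma:=\Big(\E\Big[\Big(\int_0^Te^{2\gamma t}|Z_t|^2dt\Big)^2\Big]\Big)^{1/4},\qquad\gamma\ge0.
\]
The Burkholder--Davis--Gundy (BDG) inequality gives $\|\cM F\|_0\le C\|F\|_{L^4}$.

\begin{lemma}\label{weight}
There is an absolute constant $C_0$ such that $\|\cM\int_0^T\psi_t\,dt\|_\gamma\le C_0\gamma^{-1/2}\|\psi\|_\gamma$ for all $\gamma>0$ and all progressive Hilbert space-valued $\psi$ of finite norm.
\end{lemma}

\begin{proof}
Let $Z=\cM\int_0^T\psi_t\,dt$, $y_t=\E[\int_t^T\psi_r\,dr\,|\,\cF_t]$ and $y^*=\sup_te^{\gamma t}|y_t|$. The Cauchy--Schwarz and Doob inequalities give $\|y^*\|_{L^4}\le\gamma^{-1/2}\|\psi\|_\gamma$. By It\^o's formula for $e^{2\gamma t}|y_t|^2$,
\[
\int_0^Te^{2\gamma t}|Z_t|^2dt\le\frac1{2\gamma}\int_0^Te^{2\gamma t}|\psi_t|^2dt-2\int_0^Te^{2\gamma t}\langle y_t,Z_t\,dB_t\rangle .
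\]
Taking $L^2$ norms, we get $\|Z\|_\gamma^2\le(2\gamma)^{-1}\|\psi\|_\gamma^2+2\|y^*\|_{L^4}\|Z\|_\gamma$, and the claim follows.
\end{proof}

From now on $\gamma=(4C_0L)^2$. For progressive $\R^2$-valued $Z$ of finite norm, set
\[
F(Z):=g(\xi_T)+\int_0^T\cH(t,\xi_t,Z_t)\,dt,\qquad \cT Z:=\cM F(Z).
\]
Since $\cH$ is $L$-Lipschitz in $z$, the map $\cT$ is a $\frac14$-contraction for $\|\cdot\|_\gamma$. Its fixed point $Z^*$ is the \emph{adjoint process}. Let $\hat u(t,\xi,z)$ be a Borel maximizer in the definition of $\cH$.

\begin{proposition}\label{verif}
If $\zeta$ is progressive and $u_t=\hat u(t,\xi_t,\zeta_t)$, then $J^*-J(u)\le C\|Z^*-\zeta\|_\gamma^2$.
\end{proposition}

\begin{proof}
We have $F(Z^*)=\E F(Z^*)+\int_0^TZ^*_t\cdot dB_t$. Taking expectations under $\PP^u$, for any control $u$, gives
\[
\E F(Z^*)-J(u)=\E^u\int_0^T\big(\cH(t,\xi_t,Z^*_t)-f(t,\xi_t,u_t)-b(t,\xi_t,u_t)\cdot Z^*_t\big)\,dt .
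\]
The integrand is nonnegative and vanishes for $u_t=\hat u(t,\xi_t,Z_t^*)$, so $J^*=\E F(Z^*)$. For $u_t=\hat u(t,\xi_t,\zeta_t)$ we have $b(t,\xi_t,u_t)=\nabla_z\cH(t,\xi_t,\zeta_t)$. The integrand is then the first-order Taylor remainder of $\cH(t,\xi_t,\cdot)$ at $\zeta_t$, which is at most $\frac L2|Z^*_t-\zeta_t|^2$. We conclude by the Cauchy--Schwarz inequality, since $\|\mathcal E^u\|_{L^2}\le C$.
\end{proof}

We also need some facts on Hankel operators. For $k\in L^1(\R_+)$, the operator $\Gamma_k$ is compact and $\|\Gamma_k\|\le\|k\|_{L^1}$. The Laguerre basis identifies $L^2(\R_+)$ with the Hardy space $H^2$ of the unit disc. It turns $\Gamma_k$ into a Hankel matrix, that is, into an operator $H_\psi\chi=P_-(\psi\chi)$ with $\psi\in L^\infty$ of the circle, where $P_-$ projects onto $L^2\ominus H^2$. The following results of Adamjan, Arov and Krein, together with Kronecker's theorem, can be found in \cite{AAK} and \cite[Sections 1.3, 1.8 and 4.1]{Pe}.

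\begin{theorem}\label{aak}
1. For $k\in L^1(\R_+)$ there is a unique Hankel operator of rank at most $n$ at distance $s_{n+1}(k)$ from $\Gamma_k$. Its kernel has the form $\langle\nu',e^{tA}\nu\rangle$ with an $n\times n$ matrix $A$. It vanishes on $\Theta H^2$ for a Blaschke product $\Theta$ of degree at most $n$.

2. Let $H_\psi$ be compact, let $s>0$ be a singular value of multiplicity $\mu$, and suppose that exactly $l$ singular values exceed $s$. Then there are a unimodular function $v$ and a Blaschke product $\Theta$ of degree at most $l$ such that $\Theta(\psi-sv)\in H^\infty$ and the Toeplitz operator $T_v$ is Fredholm of index $2l+\mu$.
\end{theorem}

If $k$ is real, uniqueness shows that the approximant is real, so $A,\nu,\nu'$ can be taken real.

\subsection{Construction of the lift and formulation of the projected problem}

\begin{definition}
A \emph{lift of dimension $n$} is a pair $(A,\nu)\in\R^{n\times n}\times\R^n$. Its \emph{feedbacks} are the controls $u_t=\mathsf u(t,X_t,Y_t,M_t,S_t)$ with $\mathsf u$ Borel, where
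\[
S_t=\int_0^te^{(t-s)A}\nu\,dB^1_s,\qquad M_t=\int_0^tR(T-s)\,dB^1_s .
\]
We put
\[
\rho_n(K):=\inf_{(A,\nu)}\ \sup_{\cP_L}\ \inf_{\text{feedbacks }u}\big(J^*-J(u)\big).
\]
\end{definition}

Fix a lift and a problem. Let $\mathfrak h=L^2([0,T];\R^2)$, and write $B(\chi)$ for the Wiener integral of $\chi\in\mathfrak h$. Let $\mathcal V_0\subset L^2(0,T)$ be the span of the components of $s\mapsto e^{-sA}\nu$. Let $\mathcal V\subset\mathfrak h$ be spanned by $\mathcal V_0\times\{0\}$ and the two functions $(R(T-s),0)$ and $(0,e^{as})$. The directions that have been forgotten by time $t$ form the space
\[
\mathfrak h_t:=\{\chi\in\mathfrak h:\ \chi=0\text{ on }(t,T],\ \chi\perp\mathcal V\}.
\]
Denote the orthogonal projection onto it by $P_t$. These spaces increase with $t$, so the $\sigma$-fields $\cG_t:=\sigma(B(\chi):\chi\perp\mathfrak h_t)$ decrease. Define $(\Pi Z)_t:=\E[Z_t|\cG_t]$.

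The $\sigma$-field $\cG_t$ is generated by $S_t,M_t,Y_t$ and the increments of $B$ after $t$. Hence, for progressive $Z$,
\[
(\Pi Z)_t=\E[Z_t\,|\,S_t,M_t,Y_t],
\]
and this has a version which is a Borel function of $(t,S_t,M_t,Y_t)$. The \emph{projected problem} is the equation
\begin{equation}\label{proj}
\zeta=\Pi\cT\zeta .
\end{equation}
Its unknown is a function of time and $n+2$ variables.

The error of the projection is controlled by the following Poincar\'e inequality. We write $D$ for the Malliavin derivative and $\mathbb D^{1,p}$ for the associated Sobolev spaces \cite{Nu}.

\begin{lemma}\label{poincare}
We have $\|\Pi Z\|_\gamma\le\sqrt2\,\|Z\|_\gamma$. If $Z\in\mathbb D^{1,4}(L^2([0,T];\R^2))$, then, with an absolute constant,
\[
\|Z-\Pi Z\|_0\le C\,\big\|(P_tDZ_t)_{t\le T}\big\|_0 .
\]
\end{lemma}

\begin{proof}
Let $\psi_t\ge0$, and let $\hat\psi_t$ be its conditional expectations along a monotone family of $\sigma$-fields. We use Stein's inequality
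\begin{equation}\label{stein}
\Big\|\int\hat\psi_t\,dt\Big\|_{L^2}\le2\Big\|\int\psi_t\,dt\Big\|_{L^2}.
\end{equation}
For bounded $\psi$ and an increasing family it follows from $\E(\int\hat\psi)^2=2\E\iint_{s<t}\hat\psi_s\psi_t$. Monotone convergence and time reversal give the general case. The first claim follows from \eqref{stein} and Jensen's inequality.

For the second claim we may assume, by density, that $Z_t$ is a polynomial in finitely many $B(\chi_i)$ with bounded deterministic coefficients depending on $t$. A monotone family of projections is strongly continuous outside a countable set. By dominated convergence we may thus also assume that $t\mapsto\mathfrak h_t$ is an increasing step function.

The vectors $\chi_i$ and $P_t\chi_i$ then span a finite-dimensional space invariant under all $P_t$. Choose an orthonormal basis $e_1,\dots,e_l$ of it such that $P_te_j=0$ for $j\le k(t)$ and $P_te_j=e_j$ for $j>k(t)$. On an extension of the probability space, write $B(e_j)=w_j-w_{j-1}$ for a Brownian motion $w$ on $[0,l]$. Then $(\Pi Z)_t=\E[Z_t|\cF^w_{k(t)}]$, and the Clark--Ocone formula gives, in $L^2([0,T];\R^2)$,
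\[
Z-\Pi Z=\int_0^l\E[G_\tau|\cF^w_\tau]\,dw_\tau,\qquad G_\tau(t):=\one_{\{\tau>k(t)\}}\langle DZ_t,e_{\lceil\tau\rceil}\rangle_{\mathfrak h}.
\]
Since $\int_0^l\|G_\tau\|^2d\tau=\int_0^T|P_tDZ_t|^2dt$, the Hilbert space BDG inequality and \eqref{stein} finish the proof.
\end{proof}

\subsection{Solution to the projected problem}

The effect of the forgotten directions on the future is measured by
\[
\delta:=\sup_{t\le T}\ \sup_{\|\chi\|_{L^2(t,T)}\le1}\ \dist_{L^2(0,t)}\Big(\int_t^TR(r-\cdot)\chi(r)\,dr,\ \mathcal V_0\Big).
\]

\begin{proposition}\label{key}
Equation \eqref{proj} has a unique progressive solution $\zeta$ of finite norm, and $\|Z^*-\zeta\|_\gamma\le C\delta$.
\end{proposition}

\begin{proof}
The map $\Pi\cT$ is a $\frac12$-contraction, so $\zeta$ exists and is unique. From $Z^*-\zeta=Z^*-\Pi Z^*+\Pi(\cT Z^*-\cT\zeta)$ we get $\|Z^*-\zeta\|_\gamma\le2\|Z^*-\Pi Z^*\|_\gamma$. It remains to prove that
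\begin{equation}\label{goal}
\|Z^*-\Pi Z^*\|_0\le C\delta .
\end{equation}

\emph{Step 1: smoothing.} Mollifying $\cH$ in $(\xi,z)$ and $g$ in $\xi$ at scale $\varepsilon\le1$ changes them by at most $C\varepsilon(1+|\xi|+|z|)$ and $C\varepsilon(1+|\xi|)$. The map $\cT$ remains a $\frac14$-contraction, so its fixed point moves by $O(\varepsilon)$. In proving \eqref{goal} we may therefore assume that $\cH(t,\cdot,\cdot)$ and $g$ are $C^1$, with
\[
|\nabla_z\cH|\le L,\qquad|\nabla_\xi\cH|\le C(1+|\xi|+|z|),\qquad|\nabla g|\le C(1+|\xi|).
\]
Let $Z^0=0$ and $Z^{k+1}=\cT Z^k$. Then $Z^k\to Z^*$ and $\|Z^k\|_\gamma\le C$.

\emph{Step 2: the derivative of $Z^k$.} Let $\mu$ be the Lebesgue measure on $[0,T)$ plus a unit mass at $T$, and let $E=L^2(\mu;\R^2)$. Put $\mathbf R(t)=\one_{\{t>0\}}\operatorname{diag}(R(t),\sqrt{2a}\,e^{-at})$, so that $D_s\xi_r=\mathbf R(r-s)$. Define $\Lambda_s:E\to\R^2$ by
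\[
\Lambda_s\chi=\int\mathbf R(r-s)\chi(r)\,\mu(dr),
\]
and note that $\int_0^T\|\Lambda_s\|^2ds<\infty$. We claim that $Z^k\in\mathbb D^{1,2}$ and that, for each of the two components of $Z^k$,
\begin{equation}\label{deriv}
D_sZ^k_t=\one_{\{s<t\}}\Lambda_s\Xi^k_t .
\end{equation}
Here $\Xi^k$ is a progressive $E^2$-valued process, $\Xi^k_t$ vanishes on $[0,t)$, and $\sup_k\|\Xi^k\|_\gamma\le C$.

Start with $\Xi^0=0$. Given $\Xi^k$, define $E$-valued random variables by $\Psi_0(r)=\nabla_\xi\cH(r,\xi_r,Z^k_r)$ for $r<T$, $\Psi_0(T)=\nabla g(\xi_T)$, and
\[
\Psi=\Psi_0+\int_0^T\Xi^k_t\cdot\nabla_z\cH(t,\xi_t,Z^k_t)\,dt .
\]
The chain rule applies after truncation of the arguments, because $D\xi$ is deterministic and $\nabla_z\cH$ is bounded. It shows that $F(Z^k)\in\mathbb D^{1,2}$ and
\[
D_sF(Z^k)=\Lambda_s\Psi-\Lambda_s\int_0^s\Xi^k_t\cdot\nabla_z\cH(t,\xi_t,Z^k_t)\,dt .
\]
The last term is $\cF_s$-measurable. For $F\in\mathbb D^{1,2}$, the chaos expansion gives $\cM F\in\mathbb D^{1,2}$ and $D_s\cM_tF=\one_{\{s<t\}}\cM_tD_sF$. Hence \eqref{deriv} holds for $k+1$ with $\Xi^{k+1}=\cM\Psi$.

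By the support property of $\Xi^k$, the restriction of $\Psi$ to $[0,\tau)$ is $\cF_\tau$-measurable. So $\Xi^{k+1}_t$ vanishes on $[0,\tau)$ for almost every $t>\tau$. Taking rational $\tau$ gives the support property of $\Xi^{k+1}$. Finally, Lemma \ref{weight} yields
\[
\|\Xi^{k+1}\|_\gamma\le C\|\Psi_0\|_{L^4(\Omega;E)}+\tfrac14\|\Xi^k\|_\gamma\le C+\tfrac14\|\Xi^k\|_\gamma,
\]
which proves the claim. As $Z^k$ and $DZ^k$ have finite fourth moments, $Z^k\in\mathbb D^{1,4}$.

\emph{Step 3: conclusion.} If $\chi=(\chi_1,\chi_2)\in E$ vanishes on $[0,t)$, then for $s<t$
\[
\Lambda_s\chi=\Big(\int_t^TR(r-s)\chi_1(r)\,dr+\chi_1(T)R(T-s),\ \ \text{const}\cdot e^{as}\Big).
\]
The distance of this function of $s$ from $\mathcal V$ in $L^2([0,t];\R^2)$ is at most $\delta\|\chi\|_E$. Therefore $|P_tDZ^k_t|\le\delta|\Xi^k_t|$, and Lemma \ref{poincare} gives $\|Z^k-\Pi Z^k\|_0\le C\delta$. Letting $k\to\infty$ proves \eqref{goal}.
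\end{proof}

We can now choose the lift.

\begin{theorem}\label{upper}
Let $K$ be a kernel with $K_\theta\in L^1(\R_+)$, $\theta\ge0$. For every $n\ge1$ there is a lift of dimension $n$ with the following property. For every problem in $\cP_L$, the feedback $u^n_t=\hat u(t,\xi_t,\zeta_t)$, where $\zeta$ solves \eqref{proj}, satisfies
\[
J^*-J(u^n)\le C\,s_{n+1}(K_\theta)^2 .
\]
In particular, $\rho_n(K)\le Cs_{n+1}(K_\theta)^2$. Here $C$ may also depend on $\theta$ and on an upper bound for $\|K_\theta\|_{L^1}$.
\end{theorem}

\begin{proof}
Choose $\lambda\ge\theta$ with $\beta\|K_\lambda\|_{L^1}\le\frac12$. Then $R_\lambda=e^{-\lambda\cdot}R$ extends to the integrable resolvent of $K_\lambda$ on $\R_+$. The convolutions $\mathsf K$ and $\mathsf R$ with $K_\lambda$ and $R_\lambda$ are lower triangular on $L^2(\R_-)\oplus L^2(\R_+)$, and $\mathsf R(I+\beta\mathsf K)=\mathsf K$. Their off-diagonal blocks thus satisfy
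\[
\mathsf R_{+-}=(I+\beta\mathsf K_{++})^{-1}\mathsf K_{+-}(I+\beta\mathsf K_{--})^{-1}.
\]
Up to a reflection these blocks are the Hankel operators, so $s_{n+1}(R_\lambda)\le4s_{n+1}(K_\lambda)$. Also $s_{n+1}(K_\lambda)\le s_{n+1}(K_\theta)$, because $\Gamma_{K_\lambda}$ is $\Gamma_{K_\theta}$ multiplied on both sides by $e^{-(\lambda-\theta)t}$.

Let $\langle\nu',e^{tA_0}\nu\rangle$ be the approximant of $R_\lambda$ from Theorem \ref{aak}, and take the lift $(A,\nu)$ with $A=A_0+\lambda I$. The operator from $L^2(t,T)$ to $L^2(0,t)$ with kernel $R(r-s)-\langle\nu',e^{(r-s)A}\nu\rangle$ has norm at most $e^{\lambda T}s_{n+1}(R_\lambda)$. The subtracted term has its range in $\mathcal V_0$. Hence $\delta\le4e^{\lambda T}s_{n+1}(K_\theta)$, and Propositions \ref{verif} and \ref{key} complete the proof.
\end{proof}

\section{Optimality of the lift}\label{sec:lower}

\subsection{Hankel operators tested on damped oscillations}

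For $\operatorname{Re}z>0$, let $e_z(t)=\sqrt{2\operatorname{Re}z}\,e^{-zt}$, a unit vector of the complex space $L^2(\R_+)$. The case $n=0$, $N=1$ of the next result is Bonsall's theorem.

\begin{theorem}\label{width}
There is an absolute constant $c>0$ such that, for every $k\in L^1(\R_+)$, all integers $0\le n<N$ and every subspace $V\subset L^2(\R_+)$ of dimension at most $n$,
\[
\sup_{\operatorname{Re}z>0}\dist(\Gamma_ke_z,V)\ge c\Big(1-\frac nN\Big)s_N(k).
\]
\end{theorem}

\begin{proof}
All constants in this proof are absolute. We pass to $H^2$ and write $\Gamma=H_\psi$. Up to unimodular factors, the $e_z$ become the normalized reproducing kernels $\kappa_w(\zeta)=(1-|w|^2)^{1/2}(1-\bar w\zeta)^{-1}$, $|w|<1$. We may assume that $s:=s_N(k)>0$.

\emph{Step 1: flattening the top of the spectrum.} Take $\Theta$ and $v$ from the second part of Theorem \ref{aak}. The Hankel operator $\chi\mapsto\Gamma(\Theta\chi)$ equals $sH_{\Theta v}$. The operator $H_{\Theta v}$ is a contraction and is isometric on $\ker T_{\Theta v}$. This kernel has dimension at least $\operatorname{ind}T_{\Theta v}\ge l+\mu\ge N$. Moreover, $\Gamma(\Theta\chi)=P_-(\Theta\,\Gamma\chi)$, and the contraction $P_-\Theta$ does not increase distances.

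We replace $\Gamma$ by $H_{\Theta v}$ and $V$ by $P_-(\Theta V)$. It is then enough to prove the following: if $\|\Gamma\|=1$ and $\Gamma$ is isometric on a subspace of dimension $N$, then
\[
\varepsilon:=\sup_{|w|<1}\dist(\Gamma\kappa_w,V)\ge c(1-n/N).
\]

\emph{Step 2: an area integral.} Regard $\Gamma$ as the matrix $(\bar c_{i+j})_{i,j\ge0}$ acting on Taylor coefficients, and put $\varphi(w)=\sum_jc_jw^{j+1}$. The coefficients of $\Gamma\kappa_w$ are the conjugates of those of the function $\zeta\mapsto(1-|w|^2)^{1/2}\frac{\varphi(\zeta)-\varphi(w)}{\zeta-w}$. Hence $\Phi(w):=\|\Gamma\kappa_w\|^2$ equals the Poisson integral of $|\varphi|^2$ minus $|\varphi(w)|^2$. Evaluating the same function at $\zeta=w$, we obtain the second of the relations
\begin{equation}\label{lap}
\Delta\Phi=-4|\varphi'|^2,\qquad(1-|w|^2)|\varphi'(w)|\le\Phi(w)^{1/2}\le1 .
\end{equation}

Let $m=N-n$. In the subspace on which $\Gamma$ is isometric, choose orthonormal $f_1,\dots,f_m$ with $\Gamma f_i\perp V$. Let $g_i\in H^2$ have the conjugated coefficients of $\Gamma f_i$. The $g_i$ are also orthonormal. Put $G=\sum_if_ig_i=\sum_jG_jw^j$. Then $\sum_j\bar c_jG_j=\sum_i\|\Gamma f_i\|^2=m$ in the sense of Abel summation. With $dA$ the area measure and $r<1$,
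\[
\frac1\pi\int_{|w|<r}\overline{\varphi'}\,(2G+wG')\,(r^2-|w|^2)\,dA=\sum_j\bar c_jG_jr^{2j+4}.
\]
Letting $r\to1$ gives
\begin{equation}\label{area}
m\le\frac1\pi\int_{|w|<1}|\varphi'|\,|2G+wG'|\,(1-|w|^2)\,dA .
\end{equation}
We split this integral at a level $\Phi=\tau^2$.

\emph{Step 3: the set $\{\Phi\le\tau^2\}$.} Uchiyama's lemma (see \cite{Tr}) states that, for a smooth subharmonic function $\omega$ on the disc with $0\le\omega\le1$,
\[
\int|\chi|^2\,\Delta\omega\,\log\frac1{|w|}\,dA\le2\pi e\,\|\chi\|^2,\qquad\chi\in H^2 .
\]
Take $\omega=e^{-\Phi/\tau^2}$. By \eqref{lap}, $\Delta\omega\ge4\tau^{-2}\omega|\varphi'|^2$. Since $1-|w|^2\le2\log(1/|w|)$, it follows that
\[
\int_{\{\Phi\le\tau^2\}}|\chi|^2|\varphi'|^2(1-|w|^2)\,dA\le C\tau^2\|\chi\|^2 .
\]
Next, $2G+wG'=\sum_i\big(f_i(wg_i)'+g_i(wf_i)'\big)$, and $\int|(w\chi)'|^2(1-|w|^2)\,dA\le\pi\|\chi\|^2$. By the Cauchy--Schwarz inequality, the set $\{\Phi\le\tau^2\}$ contributes at most $C\tau m$ to \eqref{area}. Fix an absolute $\tau$ for which this is at most $m/2$.

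\emph{Step 4: the set $O=\{\Phi>\tau^2\}$.} If $\varepsilon>\tau/2$ there is nothing to prove, so let $\varepsilon\le\tau/2$. Put $Q=\Gamma^*P_V\Gamma$, where $P_V$ projects onto $V$. Its Hilbert--Schmidt norm is at most $\sqrt n$. On $O$ we have $\langle Q\kappa_w,\kappa_w\rangle\ge\Phi-\varepsilon^2\ge\tau^2/2$. Therefore
\begin{equation}\label{hyp}
\frac{\tau^4}4\int_O\frac{dA}{(1-|w|^2)^2}\le\int_{|w|<1}\Big|\sum_{i,j}Q_{ij}w^i\bar w^j\Big|^2dA\le\pi^2n .
\end{equation}
To see the last inequality, note that different diagonals $i-j=d$ give orthogonal functions. On one diagonal, indexed by $p=\min(i,j)$, the Gram matrix of the monomials is $\pi/(p+p'+|d|+1)$. It has norm at most $\pi^2$ by Hilbert's inequality.

Since $\Gamma^*\Gamma f_i=f_i$, we have $\langle f_i,\kappa_w\rangle=\langle\Gamma f_i,\Gamma\kappa_w\rangle$. The $\Gamma f_i$ are orthonormal and orthogonal to $V$, so Bessel's inequality gives
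\[
(1-|w|^2)\sum_i|f_i(w)|^2\le\varepsilon^2,\qquad(1-|w|^2)\sum_i|g_i(w)|^2\le1 .
\]
Thus $|G|\le\varepsilon(1-|w|^2)^{-1}$, and Cauchy's estimate gives $|2G+wG'|\le C\varepsilon(1-|w|^2)^{-2}$. By \eqref{lap} and \eqref{hyp}, the set $O$ contributes at most $C\varepsilon n$ to \eqref{area}. Altogether $m/2\le C\varepsilon n\le C\varepsilon N$, as required.
\end{proof}

\subsection{Lower bound for the regret}

\begin{theorem}\label{lower}
Let $K$ be a kernel with $K_\theta\in L^1(\R_+)$, $\theta\ge0$, and let $N>n+2$. Then
\[
\rho_n(K)\ge c\Big(1-\frac{n+2}N\Big)^3s_N(K_\theta)^2-C\Big(\int_{T/3}^\infty|K_\theta(t)|\,dt\Big)^2,
\]
with constants independent of $n$, $N$ and $\theta$. The bound remains true if lifts are replaced by arbitrary linear statistics $S_t=\int_0^t\mathsf s(t,s)\,dB^1_s$, where $\mathsf s$ is deterministic and measurable and $\mathsf s(t,\cdot)\in L^2([0,t];\R^n)$.
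\end{theorem}

\begin{proof}
Fix $S$, and let $\rho$ be its worst regret over $\cP_L$.

\emph{Step 1: the test problems.} For $z=a+i\omega$ with $a>0$, put
\[
q_z(r)=e^{-i\omega r}\Big(1+\beta\int_0^{T-r}K(\ell)e^{-z\ell}d\ell\Big).
\]
Let $q$ be $\kappa\operatorname{Re}q_z$ or $\kappa\operatorname{Im}q_z$. The constant $\kappa>0$ is chosen, independently of $z$, so that $\|q\|_\infty\le1$ and $\|q\|_\infty^2\int_0^T\E X_r^2\,dr\le\frac12$. The problem with decay rate $a$ and
\[
U=[-1,1],\qquad b=(0,u),\qquad f=q(t)xy-\tfrac12u^2,\qquad g=0
\]
belongs to $\cP_L$. Under every $\PP^u$, the processes $B^1$ and $W^2$ are independent $(\cF_t)$-Brownian motions. Inserting the formula for $Y$ into $J$ therefore gives
\[
J(u)=\E^u\int_0^T\big(u_tp_t-\tfrac12u_t^2\big)dt,\qquad p_t:=\sqrt{2a}\int_t^Te^{-a(r-t)}q(r)\,\E[X_r|\cF_t]\,dr .
\]
The Gaussian process $p$ is a function of $B^1$, so its law does not depend on $u$, and $\E p_t^2\le\frac12$. The optimal control $u^*_t$ is the projection of $p_t$ onto $[-1,1]$, and
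\[
J^*-J(u)\ge\frac12\int_0^T\E^u|u_t-u^*_t|^2dt .
\]

Let $u$ be a feedback, and put $\eta_t=p_t-\E[p_t|X_t,M_t,S_t]$. Under $\PP$ this centred Gaussian variable is independent of $(X_t,Y_t,M_t,S_t)$, so $\E[\eta_tu_t]=0$. Gaussian integration by parts gives $\E[\eta_tu^*_t]=\PP(|p_t|<1)\E\eta_t^2\ge\frac12\E\eta_t^2$. On the other hand,
\begin{equation}\label{test}
\big(\E[\eta_t(u^*_t-u_t)]\big)^2\le\E[\eta_t^2/\mathcal E^u]\ \E^u|u^*_t-u_t|^2\le C\,\E\eta_t^2\ \E^u|u^*_t-u_t|^2 .
\end{equation}
Hence $\E\eta_t^2\le C\,\E^u|u^*_t-u_t|^2$. Taking the infimum over feedbacks, we get $\int_0^T\E\eta_t^2\,dt\le C\rho$.

\emph{Step 2: reduction to the kernel.} By \eqref{model}, the forecast $m_t(r)=\E[X_r|\cF_t]$, $r\ge t$, satisfies
\[
m_t(r)+\beta\int_t^rK(r-r')m_t(r')\,dr'=x_0+\int_0^tK(r-s)\big(dB^1_s-\beta X_s\,ds\big).
\]
Multiply this by $e_z(r-t)$ and integrate over $r\in[t,T]$. By the choice of $q_z$, the variables $p_t-\E p_t$ of the two test problems are the real and imaginary parts of $\kappa e^{-i\omega t}I_t(h_{z,t})$, where
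\[
h_{z,t}(\ell)=\int_0^{T-t}K(\ell+\ell')e_z(\ell')\,d\ell',\qquad I_t(h)=\int_0^th(t-s)\big(dB^1_s-\beta(X_s-\E X_s)\,ds\big).
\]
The variable $I_t(h)$ is the Wiener integral of $(h-\beta R*h)(t-\cdot)$, and the map $h\mapsto h-\beta R*h$ has inverse $h\mapsto h+\beta K*h$. So $I_t$ maps $L^2(0,t)$ onto the first chaos of $B^1|_{[0,t]}$, and $\|h\|\le C\|I_t(h)\|_{L^2}$.

Let $V_t$ be the preimage under $I_t$ of the complex span of $X_t-\E X_t$, $M_t$ and the components of $S_t$. It does not depend on $z$, and its dimension is at most $n':=n+2$. Adding the estimates of Step 1 for the two test problems, we obtain
\begin{equation}\label{dist}
\int_0^T\dist_{L^2(0,t)}(h_{z,t},V_t)^2\,dt\le C\rho,\qquad\operatorname{Re}z>0 .
\end{equation}

\emph{Step 3: averaging in time.} Let $t\in[T/3,2T/3]$ and $\tau=\int_{T/3}^\infty|K_\theta|$. By the Schur test, the truncated operator $\one_{[0,t]}\Gamma_{K_\theta}\one_{[0,T-t]}$ is within $\tau$ of $\Gamma_{K_\theta}$ in norm. It maps $e_z$ to the function $(a/(a+\theta))^{1/2}e^{-\theta\ell}h_{z+\theta,t}(\ell)$ on $[0,t]$. With $V_t'=e^{-\theta\cdot}V_t$, extended by zero, this gives
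\[
\dist(\Gamma_{K_\theta}e_z,V'_t)\le\dist(h_{z+\theta,t},V_t)+\tau .
\]
Let $\bar P$ be the average over $t\in[T/3,2T/3]$ of the orthogonal projections onto $V_t'$. Then $0\le\bar P\le I$ and $\operatorname{tr}\bar P\le n'$. By \eqref{dist},
\[
\langle(I-\bar P)\Gamma_{K_\theta}e_z,\Gamma_{K_\theta}e_z\rangle\le C\rho+2\tau^2,\qquad\operatorname{Re}z>0 .
\]

Put $\epsilon=1-n'/N$ and $l=\lfloor(N+n')/2\rfloor$, and let $V$ be spanned by the first $l$ eigenvectors of $\bar P$. The remaining eigenvalues are at most $n'/(l+1)\le1-\epsilon/2$. So the left-hand side above is at least $\frac\epsilon2\dist(\Gamma_{K_\theta}e_z,V)^2$. Since $1-l/N\ge\epsilon/2$, Theorem \ref{width} gives $c\,\epsilon^3s_N(K_\theta)^2\le C\rho+2\tau^2$.
\end{proof}

Taking $\theta=0$ and $N=2n+4$ in Theorems \ref{upper} and \ref{lower}, we arrive at the main result.

\begin{theorem}\label{twosided}
Let $K\in L^2(\R_+)$ be real and vanish outside $[0,T/3]$. Then, for all $n\ge1$,
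\[
c\,s_{2n+4}(K)^2\le\rho_n(K)\le C\,s_{n+1}(K)^2 .
\]
\end{theorem}

\section{Examples}\label{sec:ex}

In this section the constants may also depend on the parameters of the kernels.

\begin{example}[\emph{square-integrable kernels}]\label{exL2}
Extend $K\in L^2(0,T)$ by zero. Then $\sum_js_j(K)^2=\int_0^TtK(t)^2dt<\infty$. Since the $s_j(K)$ decrease, Theorem \ref{upper} gives
\[
\rho_n(K)=o(1/n).
\]

There is no such universal rate for approximating the kernel itself. Let $2\ell\le T$, and suppose that on $(0,2\ell)$
\begin{equation}\label{periodic}
K(t)=\sum_{j\ge1}a_j\cos(2\pi jt/\ell+\phi_j),
\end{equation}
with $(a_j)$ positive, decreasing and square-summable. The compression of $\Gamma_K$ to $L^2(0,\ell)$ has singular values $\ell a_j/2$, each taken twice. For a kernel $\tilde K(t)=\langle\nu',e^{tA}\nu\rangle$ of dimension $n$, the corresponding operator has rank at most $n$. Comparing Hilbert--Schmidt norms, we get
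\begin{equation}\label{both}
\|K-\tilde K\|^2_{L^2(0,T)}\ge c\sum_{j>n}a_j^2,\qquad s_{2j}(K)\ge\ell a_j/2 .
\end{equation}
The sum may tend to zero arbitrarily slowly.
\end{example}

\begin{example}[\emph{H\"older kernels}]
Let $K\in C^h([0,T])$, $0<h<1$. Extend it to a $C^h$ function on $\R_+$ supported in $[0,2T]$. Up to a reflection, $\Gamma_K$ is a compression of the convolution with the even $8T$-periodic extension of $K|_{[0,4T]}$. By Jackson's theorem, the Fourier coefficients of this extension satisfy $\sum_{|j|>n}|\hat K_j|^2\le Cn^{-2h}$. Hence at most $3n+1$ of them exceed $Cn^{-h-1/2}$ in modulus, and $s_n(K)\le Cn^{-h-1/2}$. Therefore
\[
\rho_n(K)\le Cn^{-2h-1},
\]
uniformly on bounded subsets of $C^h([0,T])$.

This order is attained. The Hardy--Littlewood series, which is \eqref{periodic} with $a_j=j^{-h-1/2}$ and $\phi_j=j\log j$, belongs to $C^h$ \cite[Chapter V, \S4]{Zy}. Take $\ell=T/12$, and multiply the series by a smooth function equal to $1$ on $[0,T/6]$ and to $0$ after $T/3$. For this kernel, Theorem \ref{twosided} and \eqref{both} give $\rho_n(K)\asymp n^{-2h-1}$, while $\|K-\tilde K\|^2_{L^2}\ge cn^{-2h}$ for every $\tilde K$ of dimension $n$.
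\end{example}

Over the H\"older class, the exponent cannot be improved by dropping the second stock or by adapting the lift to the rewards. We show this with $T=3$ to simplify the notation.

\begin{proposition}\label{tailored}
Let $T=3$, $\beta=x_0=0$ and $0<h<1$. For every $n\ge1$ there are a kernel with $\|K\|_{C^h([0,3])}\le C$ and a number $\varepsilon\in(0,1]$ with the following property. In the problem
\[
U=[-1,1],\qquad b=(u,0),\qquad f=\varepsilon\cos(x/\varepsilon)-\tfrac12u^2,\qquad g=0,
\]
every feedback of every lift of dimension $n$ has regret at least $cn^{-2h-1}$.
\end{proposition}

\begin{proof}
Let $m=m_0n$, where $m_0$ is a large integer chosen last. The constants in the proof do not depend on $m_0$. Put $\varepsilon=m^{-h}$, $\sigma=m^{-h-1/2}$ and
\[
k(t)=m^{-1/2}\sum_{j=1}^m\epsilon_j\cos2\pi jt,\qquad d(t)=m^{-1/2}\sum_{j=1}^m\cos2\pi jt,
\]
where $\epsilon_j=\pm1$ are the Rudin--Shapiro signs, so that $\|k\|_\infty\le C$ \cite{Ru}. By Bernstein's inequality $\|k'\|_\infty\le Cm$. Hence $K=\varepsilon k$ is bounded in $C^h$.

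Let $F=\int_0^3\varepsilon\cos(X_r/\varepsilon)\,dr$. The first component of $\cM F$ is
\[
G_t=-\int_t^3K(r-t)\,\E[\sin(X_r/\varepsilon)|\cF_t]\,dr .
\]
It is an admissible control for large $m_0$, because $|G_t|\le C\varepsilon$. Convolution with $K$ on $L^2(0,3)$ has norm at most $\sup_\omega|\int_0^3K(t)e^{i\omega t}dt|\le C\sigma\log m$, so $|DF|\le C\sigma\log m$. By Gaussian concentration and the BDG inequality, $Q=\int_0^3G_t^2dt$ satisfies $\|Q\|_{L^4}\le C\sigma^2\log^2m$.

For a control $u$, let $\Delta^2=\E^u\int_0^3|u_t-G_t|^2dt$. Then
\[
J(u)=\E F+\tfrac12\E^uQ-\tfrac12\Delta^2,\qquad J(G)=\E F+\tfrac12\E^GQ .
\]
The relative entropy of $\PP^u$ with respect to $\PP^G$ is $\Delta^2/2$, and it dominates $\E(\sqrt{\mathcal E^u}-\sqrt{\mathcal E^G})^2$. The Cauchy--Schwarz inequality then gives $|\E^uQ-\E^GQ|\le C\Delta\|Q\|_{L^4}$. Thus
\[
J^*-J(u)\ge\tfrac12\Delta^2-C\Delta\sigma^2\log^2m .
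\]
Since $\sigma\log^2m\to0$ as $m\to\infty$, it suffices to show that $\Delta\ge c\sigma$ for every feedback.

For $t\in[1,2]$, regard $k_t=k(t-\cdot)$ and $d_t=d(t-\cdot)$ as elements of $L^2(0,1)$. Both have squared norm $\frac12$, and $\langle k_r,d_t\rangle=k(r-t)/(2\sqrt m)$. Periodic convolution with $k$ or with $d$ has norm $1/(2\sqrt m)$. The first chaos kernel of $G_t$, restricted to $(0,1)$, is
\[
\psi_t=-\varepsilon\int_t^3e^{-\frac12\int_0^rk^2}\,k(r-t)\,k_r\,dr .
\]
It follows that $\|\psi_t\|\le C\sigma$ and $|\langle\psi_t,d_t\rangle|\ge c\sigma$.

Let $V\subset L^2(0,1)$ be spanned by the restrictions of $\mathcal V_0$ and of $K(3-\cdot)$. Then
\[
\int_1^2\big(\|P_Vk_t\|^2+\|P_Vd_t\|^2\big)dt\le\frac{n+1}{2m}\le\frac1{m_0}.
\]
So the integrand is at most $2/m_0$ on a set of $t$ of measure at least $\frac12$. Since $|\langle k_t,d_t\rangle|\le Cm^{-1/2}$, for such $t$ the projection of $d_t$ onto $V+\R k_t$ has norm at most $Cm_0^{-1/2}$. Let $\eta_t$ be the integral against $B^1$ of $d_t$ minus this projection. Under $\PP$ it is independent of $(X_t,Y_t,M_t,S_t)$. Hence, for $m_0$ large, $|\E[\eta_t(G_t-u_t)]|=|\E[\eta_tG_t]|\ge c\sigma$. As in \eqref{test}, this gives $\E^u|G_t-u_t|^2\ge c\sigma^2$, and so $\Delta\ge c\sigma$.
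\end{proof}

For the last example we need the singular values of $k_\alpha(t)=t^{\alpha-1}e^{-t}$. Asymptotics of this type go back to Widom \cite{Wi}. We include a proof, by the method of Newman \cite{Ne}, that covers the whole range of $\alpha$.

\begin{lemma}\label{widom}
If $\alpha>0$ is not an integer, then $\log s_n(k_\alpha)\sim-\pi\sqrt{2\alpha n}$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let hats denote Laplace transforms, so that $|\hat\chi(p)|^2\le\|\chi\|^2/(2p)$ for $p>0$. For $0<\alpha<1$,
\[
\int_0^\infty(\Gamma_{k_\alpha}\chi_1)\chi_2\,dt=c_\alpha\int_1^\infty(p-1)^{-\alpha}\hat\chi_1(p)\hat\chi_2(p)\,dp,
\]
where $c_\alpha$ is the reciprocal of Euler's gamma function at $1-\alpha$. Suppose that both transforms are divisible by the inner function $(\frac{p-1}{p+1})^d$. Then the identity extends analytically to $0<\alpha<2d+1$. Fix an integer $d>\alpha$. Up to the factor $c_\alpha\ne0$ and a shift of the index by at most $2d$, it is thus enough to study the singular values $\lambda_n$ of the positive Hankel operator with kernel $\int e^{-pt}\mu(dp)$, where
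\[
\mu(dp)=\one_{\{p>1\}}(p-1)^{2d-\alpha}(p+1)^{-2d}dp .
\]
The density of $\mu$ is at most $p^{-\alpha}$, and it is at least $cp^{-\alpha}$ for $p\ge2$.

Put $\psi(x)=\log\coth(|x|/2)$, so that $\int_\R\psi=\pi^2/2$. A Blaschke product $\Theta$ of the right half-plane, with zeros of moduli $e^{x_j}$, satisfies
\begin{equation}\label{blaschke}
-\log|\Theta(e^x)|\le\sum_j\psi(x-x_j),
\end{equation}
with equality if the zeros are real.

For the upper bound, the min-max principle gives $\lambda_{n+1}\le\int_0^\infty|\Theta(e^x)|^2e^{-\alpha x}dx$ for every $\Theta$ of degree $n$. Given a large $\Lambda$, take real zeros such that the counting function of the $x_j$ stays within $1$ of the primitive of $\alpha\pi^{-2}(\Lambda-x)\one_{[-\sqrt\Lambda,\Lambda]}(x)$. Then $n\sim\alpha\Lambda^2/(2\pi^2)$. Replace $\psi$ by $\min(\psi,\sqrt\Lambda)$, which has total variation $2\sqrt\Lambda$, and compare the sum in \eqref{blaschke} with the integral. This gives $-2\log|\Theta(e^x)|\ge\alpha(\Lambda-x)-o(\Lambda)$, uniformly on $[0,\Lambda]$. Hence $\lambda_{n+1}\le e^{-\alpha\Lambda+o(\Lambda)}$, and $\alpha\Lambda\sim\pi\sqrt{2\alpha n}$.

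For the lower bound, Theorem \ref{aak} provides $\Theta$ of degree at most $n$ such that the operator has norm at most $\lambda_{n+1}$ on $\Theta H^2$. Test its bilinear form on $\Theta(p)\hat e_z(p)$ and $\overline{\Theta(\bar p)}\hat e_z(p)$ with $z=e^j$, $j\ge1$. This gives $\int_j^{j+1}|\Theta(e^x)|^2e^{-\alpha x}dx\le C\lambda_{n+1}$. Average over $j=1,\dots,\Lambda$, and use Jensen's inequality and \eqref{blaschke}:
\[
\log(C\lambda_{n+1})\ge-\alpha\Big(\frac\Lambda2+1\Big)-\frac{\pi^2n}\Lambda .
\]
The choice $\Lambda=\lceil\pi\sqrt{2n/\alpha}\,\rceil$ completes the proof.
\end{proof}

\begin{example}[\emph{fractional and gamma kernels}]
Let $K(t)=t^{\alpha-1}e^{-\lambda t}$, where $\lambda\ge0$ and $\alpha>\frac12$ is not an integer. By scaling, $s_j(K_\theta)=(\lambda+\theta)^{-\alpha}s_j(k_\alpha)$ for $\theta>0$. We apply Theorem \ref{upper} with $\theta=1$, and Theorem \ref{lower} with $\theta=n$ and $N=n+3$:
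\[
c\,n^{-3-2\alpha}s_{n+3}(k_\alpha)^2-Ce^{-2nT/3}\le\rho_n(K)\le C\,s_{n+1}(k_\alpha)^2 .
\]
Lemma \ref{widom} now gives
\[
\rho_n(K)=\exp\Big(-(2\pi+o(1))\sqrt{2\alpha n}\Big).
\]
This covers the kernels $t^{0.3}$, $t^{1.1}$ and $t^{0.3}e^{-t}$ simulated in \cite{GY}. It also covers the rough kernels $t^{H-1/2}$, $0<H<\frac12$. For these the exponent is $2\pi\sqrt{(2H+1)n}$, which does not degenerate as $H\to0$.
\end{example}

\begin{thebibliography}{99}
\bibitem{AAS} E. Abi Jaber, E. Attal and D. Sotnikov. Stochastic control with signatures via Riccati equations on the tensor algebra. arXiv:2607.03986.
\bibitem{AMP} E. Abi Jaber, E. Miller and H. Pham. Linear-quadratic control for a class of stochastic Volterra equations: solvability and approximation. \emph{Ann. Appl. Probab.} 31 (2021).
\bibitem{AAK} V. M. Adamjan, D. Z. Arov and M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. \emph{Math. USSR-Sb.} 15 (1971).
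\bibitem{BB1} C. Bayer and S. Breneis. Markovian approximations of stochastic Volterra equations with the fractional kernel. arXiv:2108.05048.
\bibitem{BB2} C. Bayer and S. Breneis. Weak Markovian approximations of rough Heston. Preprint, 2023.
\bibitem{BHRR} S. Becker, C. Hartmann, M. Redmann and L. Richter. Error bounds for model reduction of feedback-controlled linear stochastic dynamics on Hilbert spaces. arXiv:1912.06113.
\bibitem{BD} C. Bender and R. Denk. A forward scheme for backward SDEs. \emph{Stochastic Process. Appl.} 117 (2007).
\bibitem{BdF} G. Bolli and F. de Feo. Optimal control of stochastic Volterra integral equations with completely monotone kernels and stochastic differential equations on Hilbert spaces with unbounded control and diffusion operators. arXiv:2602.17578.
\bibitem{Bo} F. F. Bonsall. Boundedness of Hankel matrices. \emph{J. London Math. Soc.} 29 (1984).
\bibitem{DG} G. Di Nunno and M. Giordano. Lifting of Volterra processes: optimal control in UMD Banach spaces. Preprint, 2023.
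\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance} 7 (1997).
\bibitem{Fo} N. Fontana. Optimal control and mean field games in weak formulation for stochastic Volterra equations. arXiv:2612.22430.
\bibitem{GY} M. Giordano and A. Yurchenko-Tytarenko. Optimal control in linear-quadratic stochastic advertising models with memory. arXiv:2106.11604.
\bibitem{Gl} K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Internat. J. Control} 39 (1984).
\bibitem{GMS} F. Gozzi, C. Marinelli and S. Savin. On controlled linear diffusions with delay in a model of optimal advertising under uncertainty with memory effects. \emph{J. Optim. Theory Appl.} 142 (2009).
\bibitem{HW} Y. Hamaguchi and T. Wang. Linear-quadratic stochastic Volterra controls II: Optimal strategies and Riccati--Volterra equations. arXiv:2204.10239.
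\bibitem{NA} M. Nerlove and K. J. Arrow. Optimal advertising policy under dynamic conditions. \emph{Economica} 29 (1962).
\bibitem{Ne} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.} 11 (1964).
\bibitem{Nu} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
\bibitem{Pe} V. V. Peller. \emph{Hankel Operators and Their Applications}. Springer, 2003.
\bibitem{Ru} W. Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10 (1959).
\bibitem{So} Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.
\bibitem{Tr} S. Treil. A remark on the reproducing kernel thesis for Hankel operators. \emph{St. Petersburg Math. J.} 26 (2015).
\bibitem{Wi} H. Widom. Hankel matrices. \emph{Trans. Amer. Math. Soc.} 121 (1966).
\bibitem{ZCPM} O. Zahm, P. G. Constantine, C. Prieur and Y. M. Marzouk. Gradient-based dimension reduction of multivariate vector-valued functions. \emph{SIAM J. Sci. Comput.} 42 (2020).
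\bibitem{Zy} A. Zygmund. \emph{Trigonometric Series}, Vol. I, 2nd ed. Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
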